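# The Sensitivity of L-systems to One Substitution Is $n^{1/4\pm o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** An L-system describes a string as $w=\tau(\varphi^d(s))[1:n]$, where $\varphi$ is a non-erasing morphism and $\tau$ is a coding. The size $\ell$ of the smallest such description is a repetitiveness measure that can be far below the substring complexity $\delta$. We ask how much of this compression survives when one symbol of $w$ is changed.

We prove that a substitution multiplies $\ell$ by $O(n^{1/4}\log n)$ at most, and that over four symbols it can multiply $\ell$ by $\Omega(n^{1/4}/\log^{5/2}n)$. The same lower bound holds for insertion, reversal, rotation, prefix removal and concatenation, for which our upper bound is $O(\sqrt n\log n)$. Each of these operations can also raise $\ell$ from $O(1)$ to $\Omega(n^{1/12})$. As a consequence, there are strings with NU-systems of constant size whose L-systems and macro-schemes all have size $n^{\Omega(1)}$.

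**Keywords:** L-systems · Repetitiveness measures · Sensitivity

## 1 Introduction

Repetitive collections, such as genomes or versioned documents, arise from copying with small changes. A measure of their repetitiveness should therefore give similar values to similar strings. Akagi et al. [1] formalized this as the *multiplicative sensitivity* of a measure: the largest factor by which one edit can increase it on strings of length $n$.

The substring complexity $\delta$ [4] and the smallest grammar size $g$ have constant sensitivity [1]. Most copy-paste measures lie within polylogarithmic factors of $\delta$, so they cannot be very sensitive even to global operations. For example, the worst case of Lempel-Ziv under reversal, rotation and prefix removal is $\Theta(\log n)$ [12]. Polynomial sensitivity is known for LZ78 [5] and, under reversal, for CDAWGs (see [2]). Both are outputs of a fixed procedure, rather than minima over all descriptions.

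Navarro and Urbina [7,8,9] introduced two measures that escape the bound $\delta$. These are the size $\ell$ of the smallest *L-system*, which iterates a morphism, and the size $\nu$ of the smallest *NU-system*, which may also copy substrings. They showed that $\ell$ can be constant while $\delta=\Theta(\sqrt n)$ [8]. A comparison with $\delta$ therefore gives no useful bound on the sensitivity of $\ell$. Escaping $\delta$ does not by itself make a measure fragile, since iterated straight-line programs do so and still tolerate edits [6].

We know of no earlier study of the sensitivity of $\ell$. One obstacle, noted in [7], is the lack of lower bound techniques. The lower bounds on unrestricted L-systems in [7,8] count descriptions. Counting cannot show a large increase here, because an edit is described by $O(\log n)$ bits.

Our results are the following.

1. We give a lower bound on $\ell$ for individual strings. If the symbol $\#$ occurs exactly once in $w=u\#u'$ and $u\ne\varepsilon$, then
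$$\ell(w)=\Omega\Big(\min\Big\{\sqrt{\delta(u)},\ \sqrt{\delta(w)/|u|}\Big\}\Big).$$
2. We deduce that substituting or inserting one new symbol can take $\ell$ from $O(\log^2n)$ to $\Omega(n^{1/4}/\sqrt{\log n})$, and from $O(1)$ to $\Omega(n^{1/12})$. So can reversal, rotation, prefix removal and concatenation. In particular, $\ell$ is far from monotone under taking substrings; monotonicity was left open in [7].
3. We exhibit a family where $\nu=O(1)$, while $\ell$ and the smallest macro-scheme size $b$ are both $n^{\Omega(1)}$. The gap obtained in [8] is a factor $\log n/\log\log n$, and it is asked there whether $\ell/\nu$ can be larger.
4. We prove that one substitution multiplies $\ell$ by $O(n^{1/4}\log n)$ on every string. This determines the sensitivity to substitutions up to logarithmic factors.

## 2 Basic concepts

### 2.1 Strings and substring complexity

We write $w[i:j]$ for a substring and $w^R$ for the reverse of $w$. The *$n$-prefix* of $w$ is $w[1:\min(n,|w|)]$. If $P_w(k)$ is the number of distinct substrings of length $k$, then $\delta(w)=\max_k P_w(k)/k$.

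The measure $\delta$ is invariant under reversal. It does not increase when we take a substring or apply a *coding*, which is a symbol-to-symbol map. It satisfies $\delta(xy)\le\delta(x)+\delta(y)+1$ and $\delta=O(b)$ [4].

### 2.2 L-systems

An L-system $(\Sigma,\varphi,\tau,s,d,n)$ consists of a non-erasing morphism $\varphi$ on $\Sigma^*$, a coding $\tau$, an axiom $s$, a depth $d=n^{O(1)}$ and a length $n$. It generates $\tau(\varphi^d(s))[1:n]$. Its size is $\sum_a|\varphi(a)|+|s|+|\Sigma|+2$, and $\ell(w)$ is the least size of an L-system generating $w$ [8].

By adding one rule we may assume that the axiom is a single symbol $S$. We write $m=\sum_a|\varphi(a)|\ge|\Sigma|$, which is the size up to a constant factor. We let codings map into any alphabet, since adding their images to $\Sigma$ also costs only a constant factor.

In the *derivation tree*, the root has symbol $S$ and height $d$. A node with symbol $a$ and height $h>0$ has children spelling $\varphi(a)$. The *expansion* of a node with symbol $a$ and height $h$ is $\tau(\varphi^h(a))$. The tree may have more than $n$ leaves.

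## 3 The shape of a derivation tree

A symbol $a$ is *growing* if $|\varphi^h(a)|$ is unbounded, and *bounded* otherwise. It is *cyclic* if $\varphi^p(a)=a$ for some $p\ge1$; the least such $p$, its *period*, is at most $m$. The morphism permutes the cyclic symbols. We call this permutation $F$ and extend it by the identity to the other symbols.

The distinction between growing and bounded symbols is classical [10]. We need it with explicit dependence on $m$.

**Lemma 1.** *Let $a$ be a symbol and $h\ge0$.*

1. *If $a$ is growing, then $|\varphi^h(a)|>h/m$.*
2. *If $a$ is bounded, then all symbols of $\varphi^m(a)$ are cyclic. Hence $\varphi^h(a)=F^{h-m}(\varphi^m(a))$ for $h\ge m$.*
3. *It holds that $\delta(\varphi^h(a))\le m(h+1)$.*

*Proof.* Every path of $m$ steps repeats a symbol. If $|\varphi^{h+m}(a)|=|\varphi^h(a)|$, all paths between these two levels are unary. They then end in cyclic symbols, so $a$ is bounded. This gives (1).

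If $a$ is bounded and $c$ repeats on a path below it, then $\varphi^p(c)=xcy$ for some $p\geq1$, and $xy$ must be empty. So $c$ and its descendants are cyclic, which gives (2).

For (3), a substring of length $k\ge2$ crosses a boundary between two children of the lowest node covering it. There are at most $mh$ choices of symbol, height and boundary, and each yields fewer than $k$ substrings. For $k=1$ there are at most $m$ substrings. ∎

The *spine* of a growing node is the path that always moves to the leftmost growing child. In fewer than $m$ steps it reaches a *spine cycle* $c_0,\dots,c_{q-1}$, with $q\le m$ and
$$\varphi(c_j)=U_j\,c_{j+1}\,V_j .$$
Here the indices are taken modulo $q$, and each $U_j$ contains only bounded symbols.

Suppose that $S$ is growing. Let $c$ be the symbol at depth $m$ on the spine of the root, and let $q$ be the length of its cycle. Write $\varphi^m(S)=XcX'$ and $\varphi^q(c)=UcV$, where $X$ and $U$ contain only bounded symbols. If $d\ge 2m+Jq$, then $\varphi^d(S)$ starts with
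$$\varphi^{d-m}(X)\ \varphi^{d-m-q}(U)\ \varphi^{d-m-2q}(U)\cdots\varphi^{d-m-Jq}(U).\tag{1}$$
We call $\varphi^{d-m-jq}(U)$ the $j$-th *piece*. By Lemma 1(2), the string (1) consists of cyclic symbols and is the image of a prefix of $\varphi^{2m+Jq}(S)$ under a power of $F$.

A first consequence is that very deep systems are never needed.

**Lemma 2.** *Every string $w$ of length $n$ has an L-system of size $O(\ell(w))$ and depth $O(\ell(w)\,n)$.*

*Proof.* Take a smallest system, and assume $d\ge m(n+3)$. If $S$ is bounded, use depth $m$ and coding $\tau F^{d-m}$. If $S$ is growing and $U\neq\varepsilon$, then (1) with $J=n$ covers $w$. We use depth $2m+nq$ and compose $\tau$ with the appropriate power of $F$.

If $U=\varepsilon$, choose $d'\equiv d\pmod q$ with $m(n+2)\le d'<m(n+3)$. Then $\varphi^{d'-m}(c)$ is a prefix of $\varphi^{d-m}(c)$, and it is longer than $n$. So $w$ is a prefix of
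$$\tau F^{d-d'}(\varphi^{d'-m}(X))\cdot\tau(\varphi^{d'-m}(c)).$$
To generate this string at depth $d'$, give new symbols to the first $m$ nodes of the spine. In their rules, drop what lies to the right of the spine. Write what lies to its left in a separate copy of $\Sigma$ with coding $\tau F^{d-d'}$. The left parts are empty on the cycle, and every other symbol occurs at most once on the spine. The size is thus $O(m)$. ∎

## 4 Families where one edit makes $\ell$ much larger

We now show that a small L-system cannot place a unique symbol after a prefix that is both complex and comparatively short. The reason is that the path to that symbol could be pumped to produce a second occurrence.

**Lemma 3.** *If $\#$ occurs exactly once in $w=u\#u'$ and $u\ne\varepsilon$, then*
$$\ell(w)=\Omega\Big(\min\Big\{\sqrt{\delta(u)},\ \sqrt{\delta(w)/|u|}\Big\}\Big).$$

*Proof.* Take any system for $w$. Let $i=|u|+1$ and $t=2m+(i+m)m$. We prove that
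$$\delta(u)=O(m^2)\quad\text{or}\quad\delta(w)=O(mt).\tag{2}$$
This suffices: if $m\ge|u|$ then $m\ge\delta(u)$, and otherwise $mt=O(m^2|u|)$.

If $d\le t$ or $S$ is bounded, then $\delta(w)=O(mt)$ by Lemma 1. So assume that $d>t$ and that $S$ is growing. The string $x=\tau(\varphi^{d-m}(X))$ is a coding of a prefix of $\varphi^{2m}(S)$, so $\delta(x)=O(m^2)$. If $i\le|x|$ we are done. Assume $i>|x|$.

*Case $U\ne\varepsilon$.* Consider (1) with $J=i+m$. Position $i$ lies in some piece $j\le i$, and it holds a cyclic symbol of period $p\le m$. Piece $j+p$ is the image of piece $j$ under $F^{-pq}$, so it contains the same symbol.

This second leaf is also coded as $\#$, so it lies beyond position $n$. Hence $w$ is a coding of a prefix of (1), and therefore of a prefix of $\varphi^{2m+Jq}(S)$. Lemma 1(3) gives $\delta(w)\le m(t+1)$.

*Case $U=\varepsilon$.* For $h\le d-m$, let $v_h$ be the node of height $h$ on the spine of the root. Its expansion starts at position $|x|+1$ and is longer than $h/m$. Let $h$ be least such that $v_h$ covers position $i$. Then $h\le mi$.

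If $h\le m$, then $u$ is a prefix of $x$ followed by the expansion of $v_h$, and so $\delta(u)=O(m^2)$.

If $h>m$, the path from $v_h$ to leaf $i$ leaves the spine in its first step. At least $m$ steps remain, so they contain a stretch of $p$ steps, $1\le p\le m$, from some symbol back to itself. We have $h+pq\le d-m$, and $v_{h+pq}$ has the same symbol as $v_h$. From $v_{h+pq}$, make the same choices of children, but traverse that stretch $q$ more times.

This path ends in a leaf coded as $\#$. The leaf is not below $v_{h+pq-1}$, whereas leaf $i$ is. It therefore lies beyond position $n$. So $w$ is a prefix of $x$ followed by the expansion of $v_{h+pq}$, and $\delta(w)=O(mt)$. This proves (2). ∎

We apply the lemma to prefixes $y_k=\mathbf y[1:k]$ of an infinite string $\mathbf y=\tau(\varphi^\omega(\mathtt c))$, where $\varphi(\mathtt c)$ starts with $\mathtt c$. The first string below is the one in [8, Lemma 1]. The second uses cycles of distinct prime lengths, a standard device for unary automata [3].

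**Lemma 4.** *There exist strings $\mathbf y$ of this form with the following properties.*

1. *The morphism has size $O(1)$, and $\delta(y_k)=\Omega(\sqrt k)$.*
2. *For any given $n$, the morphism has size $O(\log^2n)$, the string is over $\{\mathtt0,\mathtt1,\mathtt2\}$, and $\delta(y_k)=\Omega(k/\log n)$ for $k\le n$.*

*Proof.* For (1), the rules $\mathtt c\to\mathtt{cb}$, $\mathtt b\to\mathtt{ab}$, $\mathtt a\to\mathtt a$ give $\mathbf y=\mathtt c\prod_{j\ge0}\mathtt a^j\mathtt b$. For large $r$, a window of length $5r$ starting in a block with $r\le j\le2r$ contains a whole run of $\mathtt a$'s with both delimiters. The length and offset of that run determine the position of the window. There are $\Omega(r^2)$ such windows, in a prefix of length $O(r^2)$.

For (2), take the first primes until their product exceeds $n$. By Chebyshev's bounds, they are all $O(\log n)$ and their logarithms add up to $O(\log n)$. For each such prime $p$ and each $0\le j<\lceil\log_2p\rceil$, create a cycle
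$$(p,j,r)\to(p,j,(r+1)\bmod p),$$
and code $(p,j,r)$ as bit $j$ of $r$. Let $\varphi(\mathtt c)$ be $\mathtt c$, followed by all the symbols $(p,j,0)$, followed by $\mathtt2$. Add $\mathtt2\to\mathtt2$, and code $\mathtt c$ as $\mathtt2$. The size is $O(\log^2n)$.

Now $\mathbf y=\mathtt2B_0\mathtt2B_1\cdots$, where $B_t$ lists the residues of $t$ and $\lambda=|B_t|+1=O(\log n)$. The blocks $B_0,\dots,B_n$ are distinct by the Chinese remainder theorem. Every window of length $2\lambda$ contains some $\mathtt2B_t$, so all such windows of $y_n$ are distinct. ∎

The strings in (2) do not obey the bound $\ell=\Omega(\delta/\sqrt n)$ conjectured in [8]. We use them here only as a tool.

**Theorem 1.** *Consider any of the following operations: substituting a new symbol for one position, inserting a new symbol, reversal, rotation, removing a prefix, or concatenating two strings. There exist families of inputs and outputs of length $O(n)$ where*

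1. *the inputs have $\ell=O(1)$ and the output has $\ell=\Omega(n^{1/12})$;*
2. *the inputs have $\ell=O(\log^2n)$ and the output has $\ell=\Omega(n^{1/4}/\sqrt{\log n})$.*

*All these strings are over four symbols.*

*Proof.* Take the corresponding $\mathbf y$ from Lemma 4. Let $k=\lceil n^{1/3}\rceil$ for (1) and $k=\lceil\sqrt n\rceil$ for (2). Let $N=\Theta(n)$ be the first length $|\varphi^d(\mathtt c)|$ that is at least $n$. Let $\bar{\mathtt c}$ start a separate copy of the system with all rules reversed, and add the rule $\#\to\#$.

| Operation | Input | Axiom of the input | Output |
|---|---|---|---|
| substitution | $y_n$ | $\mathtt c$ | $y_k\,\#\,\mathbf y[k+2:n]$ |
| insertion | $y_n$ | $\mathtt c$ | $y_k\,\#\,\mathbf y[k+1:n]$ |
| reversal | $y_N^R\,\#\,y_k$ | $\bar{\mathtt c}\#\mathtt c$ | $y_k^R\,\#\,y_N$ |
| rotation | $\#\,y_N^R\,y_k$ | $\#\bar{\mathtt c}\mathtt c$ | $y_k\,\#\,y_N^R$ |
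| prefix removal | $y_N^R\,\#\,y_N$ | $\bar{\mathtt c}\#\mathtt c$ | $y_k^R\,\#\,y_N$ |
| concatenation | $y_k$ and $\#y_n$ | $\mathtt c$ and $\#\mathtt c$ | $y_k\,\#\,y_n$ |

Each input is a prefix of the coded level $d$ of its axiom, which gives the upper bounds.

Each output has the form $w=u\#u'$, with $|u|=k$ and $\delta(u)=\delta(y_k)$. Moreover, $\delta(w)\ge\delta(y_n)-O(k)$. Lemma 3 gives $\ell(w)=\Omega(\min\{k^{1/4},(\sqrt n/k)^{1/2}\})$ in case (1). In case (2) it gives $\ell(w)=\Omega(\min\{k,n/k\}^{1/2}/\sqrt{\log n})$. ∎

With a smaller exponent, we can also handle deletions and do without the new symbol.

**Corollary 1.** *There exists a family of binary strings with $\ell=O(1)$ where one deletion, one binary insertion or one binary substitution yields $\ell=\Omega(n^{1/24})$.*

*Proof.* Use $\mathtt c\to\mathtt{cb101}$, $\mathtt b\to\mathtt{0b}$, $\mathtt0\to\mathtt0$, $\mathtt1\to\mathtt1$, and code $\mathtt b$ and $\mathtt c$ as $\mathtt0$. This generates $\mathbf y=\mathtt0\prod_{j\ge1}\mathtt0^j\mathtt{101}$. The string avoids $\mathtt{11}$, and $\delta(y_k)=\Omega(\sqrt k)$ as in Lemma 4. Each kind of edit can create a unique $\mathtt{11}$ at a position $\Theta(n^{1/3})$ of $y_n$.

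Take a system of size $m$ for the edited string. Pair each symbol of each level with its right neighbor, using a fixed dummy symbol at the end. The rule of a pair $(a,a')$ is determined by $\varphi(aa')$ and has length $|\varphi(a)|$, so the new system has size $O(m^2)$. Code $(a,a')$ as $\#$ if $\tau(aa')=\mathtt{11}$, and as $\tau(a)$ otherwise. Drop the last position. Lemma 3 now gives $m^2=\Omega(n^{1/12})$. ∎

## 5 A family where $\nu$ is much better than $\ell$ and $b$

A NU-system [7,8] is an L-system whose rules may also contain constant-size *extractions* $a(h)[i:j]$, which stand for $\tau(\varphi^h(a))[i:j]$. Extractions make concatenation cheap.

**Theorem 2.** *There exists a string family where $\nu=O(1)$, $\ell=\Omega(n^{1/12})$ and $b=\Omega(\sqrt n)$. There exists another where $\min(\ell,b)=\Omega(\nu\,n^{1/4}/\log^{5/2}n)$.*

*Proof.* Take the strings $y_k\#y_n$ of Theorem 1. Add the rule
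$$S\to\mathtt c(n)[1:k]\ \#\ \mathtt c(n)[1:n]$$
to the system for $\mathbf y$, and use axiom $S$ and depth $1$. This gives $\nu=O(1)$ and $\nu=O(\log^2n)$, respectively. The bounds on $\ell$ are those of Theorem 1. The bounds on $b$ follow from $b=\Omega(\delta)$ and Lemma 4. ∎

## 6 The exponent $1/4$ is tight for substitutions

In a grammar, one performs an edit by renaming the nodes on the path to the edited leaf [1]. In an L-system that path can have $\Theta(n)$ nodes or more. We first shorten the path by speeding up the system. We then show that most of what remains is periodic.

### 6.1 Speeding up an L-system

A *program* is a list of strings of length $n^{O(1)}$. Each is a symbol, a concatenation of two earlier strings, or a substring of an earlier one. An L-system has *cost* $G$ if it has at most $G$ symbols, and some program with at most $G$ strings contains the $n$-prefixes of its axiom and of all its rules. The rules themselves may be very long.

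We use Rytter's AVL grammars [11]. Their rules are binary, and the two symbols of a rule differ in height by at most one. A nonterminal deriving $N$ symbols has height $O(\log N)$. A concatenation or substring of strings already derived, all of length at most $N$, can be added with $O(\log N)$ new nonterminals.

**Lemma 5.** *If an L-system of cost $G$ generates $w$, where $|w|=n\ge2$, then $\ell(w)=O(G\log n)$.*

*Proof.* As no rule erases, replacing the axiom and the rules by their $n$-prefixes preserves the $n$-prefix of every level. Treat the axiom as the rule of a new start symbol. Convert the program into an AVL grammar of size $O(G\log n)$ and height less than some $\eta=O(\log n)$.

Insert a unary nonterminal wherever a child is two levels lower than its parent. Connect each original symbol to the nonterminal of its rule by a unary chain, so that the total height is exactly $\eta$. Now read all these productions as one morphism. Its size is $O(G\log n)$, and $\eta$ of its steps simulate one step of the given system. ∎

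Given $K\ge1$, the *fast system* has morphism $\varphi^K$, axiom $\varphi^{d\bmod K}(S)$ and depth $\lfloor d/K\rfloor$. We call its steps *rounds*. Its nodes are the original nodes whose heights are multiples of $K$.

**Lemma 6.** *There is a program with $O(mK)$ strings that contains the $n$-prefix of $\varphi^h(a)$ for all symbols $a$ and all $h\le3K$. In particular, the fast system has cost $O(mK)$.*

*Proof.* The string $\varphi^{h+1}(a)$ is the concatenation of the strings $\varphi^h(a')$ over the symbols $a'$ of $\varphi(a)$. Truncating after each concatenation, we use $O(m)$ strings for each $h$. ∎

A *copy* of a symbol of the fast system is a new symbol with the same coding and the same rule, except that $O(1)$ positions of the rule may hold copies in turn. Each copy adds $O(1)$ to the cost. To *rename* a path that starts in the axiom is to give each of its nodes its own copy. A renamed node can then be altered without affecting the rest of the tree.

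### 6.2 The path to the edited position

Fix a system for $w$ with $m=O(\ell(w))$ and $d=O(mn)$, by Lemma 2. We want to write a symbol $\#$, not necessarily new, at position $i$. Put
$$K=\lceil n^{1/4}\rceil,\qquad T=4mK^2 .$$

Let $P$ be the path from the root to leaf $i$. Let $v$ be the highest node of $P$ whose depth is at least $T$ and whose height is a multiple of $K$. If $d<T$, let $v$ be the leaf. Write the height of $v$ as $H=KD$, and note that $D=O(mK^3)$.

**Lemma 7.** *At least one of the following holds.*

- *(a) $H\le T$.*
- *(b) The symbol of $v$ is bounded.*
- *(c) The symbol of $v$ is on a spine cycle, and $P$ follows the spine of $v$ down to height $T$.*
- *(d) The symbol of $v$ is on a spine cycle, and $P$ leaves the spine of $v$ for a bounded child of height at least $T$.*

*If in (d) the child is to the right of the spine, then every $V_j$ contains only bounded symbols, and $|\varphi^h(c_j)|\le n$ for all $j$ and all $h\le3K$.*

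*Proof.* Assume that (a) and (b) fail. Then all nodes of $P$ down to $v$ are growing and have height above $T$.

Whenever this part of $P$ does not take the leftmost growing child, that child lies before position $i$. It has more than $T/m=4K^2$ leaves, so this happens fewer than $K^2/4$ times. Taking the leftmost growing child $m-1$ times in a row leads to a spine cycle. Hence $P$ reaches a spine cycle within $m(K^2/4+1)\le T$ steps, that is, no later than at $v$.

Suppose that $P$ leaves this cycle from a node of height above $T$. If it goes to the left, its next symbol is bounded. If it goes to the right, the spine child $v'$ has height at least $T$ and lies before position $i$, so it has fewer than $n$ leaves. Every $c_j$ occurs in the subtree of $v'$ at a height of at least $T-m\ge3K$, which gives the length bound.

If some $V_j$ had a growing symbol, the first $T/2$ steps of the spine of $v'$ would produce at least $2K^2$ disjoint growing nodes of height at least $T/2$. These would have more than $4K^4\ge n$ leaves in total, which is impossible.

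So above height $T$ the path can leave the cycle only for a bounded symbol. Thus $v$ is on the cycle, and (c) or (d) holds. ∎

We rename $P$ down to $v$ in the fast system, at cost $O(T/K)=O(mK)$. It remains to *repair* $v$: to replace it by a string that, after $D$ rounds, yields the expansion of $v$ with the substitution applied.

**Lemma 8.** *The node $v$ can be repaired at cost $O(mK)$ in cases (a), (b) and (c), and also in case (d) if $m\ge K$.*

*Proof.* In case (a), rename the rest of $P$ and code its leaf as $\#$. In case (b), rename at most $m$ further rounds, until $P$ is at a leaf or at a cyclic symbol. Replace that node by a symbol that rewrites to itself and is coded as $\#$.

In case (c), make one copy of each symbol of the cycle, and use these copies along the whole spine of $v$. If $P$ never leaves the spine, leaf $i$ is the only leaf holding one of them, and we recode it.

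Otherwise, $P$ leaves the spine during a round that starts at some symbol $c$, with $R=O(mK)$ rounds remaining. Make a chain of copies $\beta_1,\dots,\beta_R$ of the last $R$ nodes of $P$ in the fast system. Put $\beta_1$ in the rule of the copy of $c$, at the position taken by $P$. Code $\beta_R$ as $\#$, and let its rule contain no copies. The chain is entered every time a round starts at $c$ on the spine. However, $\beta_R$ is a leaf only for the entry made exactly $R$ rounds before the end, and that leaf is $i$.

In case (d) with $m\ge K$, choose a multiple $Q$ of $q$ with $\sqrt D<Q\le\sqrt D+m$. Since $D=O(mK^3)=O(m^2K^2)$, we have $Q=O(mK)$. Label the spine of $v$ with a cycle of $Q$ copies.

To the copy from which $P$ leaves, attach a chain of $O(m)$ copies that follows $P$ until it reaches a cyclic symbol. Replace that cyclic symbol by $\theta_0$, with new rules $\theta_r\to\theta_{(r+1)\bmod(Q+1)}$. This does not change the shape of the tree.

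The chain is entered once every $Q$ rounds, hence at most $Q+1$ times. As $Q\equiv-1\pmod{Q+1}$, no two leaves hold the same $\theta_r$. We can therefore code the one at position $i$ as $\#$, and each of the others as the leaf it replaces. ∎

### 6.3 Splitting a spine

In the remaining case the edit may be far from both ends of a long spine, and $m$ is too small to pay for the two cycles above. We cut the output of the spine at the edit. Each side is then generated by a constant number of new spines, which run at different speeds and finish together.

**Lemma 9.** *The node $v$ can be repaired at cost $O(mK)$ in case (d) if $m<K$.*

*Proof.* Let $v$ have symbol $c_0$, and suppose first that $P$ leaves to the left. The expansion of $v$ is
$$Y_0Y_1\cdots Y_{H-1}\,Z,\qquad Y_j=\tau(\varphi^{H-1-j}(U_j)).$$
The string $Z$ is generated in $H$ steps by new symbols $c'_j\to c'_{j+1}V_j$, where $c'_j$ is coded like $c_j$. These rules at most double $m$, so by Lemma 6 we obtain $Z$ in $D$ rounds at cost $O(mK)$. The edit falls in a term $Y_{j^*}$ with $j^*<H-m$.

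For $k\le2K$, define
$$W_{j,k}=\varphi^{m+k-1}(U_j)\,\varphi^{m+k-2}(U_{j+1})\cdots\varphi^{m}(U_{j+k-1}).$$
This string has only cyclic symbols, and it depends on $j$ only modulo $q$. It is a prefix of $\varphi^{m+k}(c_j)$, and $m+k\le3K$. So its $n$-prefix adds one string to the program of Lemma 6. By Lemma 1(2),
$$Y_j\cdots Y_{j+k-1}=\tau F^{H-m-j-k}(W_{j,k})\qquad\text{if } j+k\le H-m.\tag{3}$$

We assemble the $Y_j$ from a constant number of components. Each has its own alphabet, its own coding, and its own duplicate of that program.

*Frozen blocks.* A product as in (3) is a coding of $W_{j,k}$. Likewise, $Y_{H-m}\cdots Y_{H-1}$ is a coding of a prefix of $\varphi^m(c_{H-m})$. Either string can be written down at cost $O(mK)$, using symbols that rewrite to themselves. Editing one of its positions costs $O(1)$ more.

*Emitters.* An emitter has parameters $j,k,Q,R$, with $k\le2K$, $Q\in\{1,K\}$, $QR\le D$ and $j+kR\le H-m$. It will generate $Y_j\cdots Y_{j+kR-1}$, followed by one symbol of our choice. It uses the alphabet $\Sigma\times\{0,\dots,Q-1\}$, with the rules
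$$(a,r)\to(a,r+1)\ \text{ for } r<Q-1,\qquad (a,Q-1)\to(F^k(a),0).$$

The emitter starts as a single *controller* symbol. For $\rho=0,\dots,R-1$, in round $(\rho+1)Q$, the controller writes $W_{j+k\rho,k}$ immediately to its left, with second components $0$. By the end of round $D$, that string has been mapped by $F^{k(\lfloor D/Q\rfloor-\rho-1)}$. Equation (3) requires the exponent $H-m-j-k\rho-k$. The difference between the two exponents does not depend on $\rho$, so the single coding
$$(a,r)\mapsto\tau F^{H-m-j-k\lfloor D/Q\rfloor}(a)$$
is correct for all $\rho$. All states of the controller are coded as the extra symbol.

If $R=\lfloor D/Q\rfloor$, the controller never has to stop. It only tracks $\rho$ modulo $q$ and the round modulo $Q$, which takes $qQ\le mK$ states. If $Q=1$ and $R=O(mK)$, the controller can be a chain of $R$ states, followed by a state that rewrites to itself. In both situations the emitter costs $O(mK)$.

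*Covering an interval.* Consider $\Lambda$ consecutive terms $Y_j$ with indices below $H-m$. If $\Lambda<3q$, two frozen blocks suffice. Otherwise, since $\Lambda\le KD$ and $D\ge T/K\ge K$, successive divisions give
$$\Lambda-3q=k_1D+k_2\lfloor D/K\rfloor+KR_3+e,$$
with $k_1\le K$, $k_2\le2K$, $R_3\le D/K^2=O(mK)$ and $e<K$. We use three emitters, whose parameters $(k,Q,R)$ are
$$(k_1,1,D),\qquad(k_2,K,\lfloor D/K\rfloor),\qquad(K,1,R_3),$$
and omit any that covers no terms.

After each of the three places we put a frozen block of $q$ terms. Such a block is nonempty because $U_{j^*}\ne\varepsilon$. If an emitter precedes it, we delete the first symbol of the block and let the controller display that symbol. A last frozen block covers the remaining $e$ terms.

We apply this construction to the intervals $[0,j^*)$ and $(j^*,H-m)$. We use frozen blocks for the edited $Y_{j^*}$ and for the last $m$ terms. Together with $Z$, these are $O(1)$ components, each of cost $O(mK)$.

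If $P$ leaves to the right, the expansion of $v$ is $Z\,Y_{H-1}\cdots Y_0$, with the roles of $U_j$ and $V_j$ exchanged. By Lemma 7, the $V_j$ have only bounded symbols, and the strings $\varphi^h(c_j)$ with $h\le3K$ appear in the program untruncated. Their suffixes are therefore available, and the mirror image of the construction applies. ∎

**Theorem 3.** *If $w'$ is obtained from $w$ by one substitution and $|w|=n\ge2$, then $\ell(w')=O(\ell(w)\,n^{1/4}\log n)$. Over any alphabet with at least four symbols, the multiplicative sensitivity of $\ell$ to substitutions is therefore*
$$\Omega\big(n^{1/4}/\log^{5/2}n\big)\quad\text{and}\quad O\big(n^{1/4}\log n\big).$$

*Proof.* Lemmas 6–9 give a system of cost $O(mK)$ for $w'$, and Lemma 5 turns it into one of size $O(mK\log n)$. The lower bound is the first row of the table in Theorem 1, case (2). ∎

For the other operations, speeding up alone gives a weaker bound.

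**Theorem 4.** *Let $w'$ be a concatenation of $O(1)$ substrings, possibly reversed, of strings that have length at most $n$ and $\ell\le m$. Then $\ell(w')=O(m\sqrt n\log n)$.*

*Proof.* For each substring $w[i:j]$, apply Lemmas 2 and 6 with $K=\lceil\sqrt n\rceil$. Truncate the axiom and rules of the fast system to their $n$-prefixes. Its cost and its depth are both $O(m\sqrt n)$.

Rename the paths to leaves $i$ and $j$. Delete from the axiom and from the renamed rules every node that lies entirely outside $[i,j]$. The coded last level is now exactly $w[i:j]$, and reversing the program reverses that string.

Make the alphabets of the systems disjoint, and equalize their depths with unary chains above the axioms. Concatenate the axioms and apply Lemma 5. ∎

## 7 Conclusions and open questions

L-systems can compress polynomially below $\delta$, but one substitution can cost them a polynomial factor. In the worst case that factor is $n^{1/4}$, up to logarithms. All parts of an L-system run for the same number of steps, so it is expensive to stop one part early while another continues. NU-systems choose a depth for each extraction, and Theorem 2 shows that this freedom is worth a polynomial factor.

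We have determined the exponent only for substitutions. For insertion, reversal, rotation, prefix removal and concatenation, it lies between $1/4$ and $1/2$. For substitutions on strings with $\ell=O(1)$, it lies between $1/12$ and $1/4$. Our lower bounds for deletions and for binary strings are weaker still, and a version of Lemma 3 that works directly with a unique short substring could improve them.

Finally, the largest ratio $\ell/\nu$ we obtain is $n^{1/4-o(1)}$. How close to $n$ can it be?
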